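\documentclass[reqno,10pt]{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\medskip\par\noindent{\it Proof\ }:}{\hfill$\Box$\medskip\par}
\newenvironment{pf*}[1]{\medskip\par\noindent{\it Proof of #1\ }:}{\hfill$\Box$\medskip\par}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\BN{\mathcal{B}_N}
\def\cl{\overline{\Sigma}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}
\begin{center}
\sc\Large
An Elementary Proof of the Perturbed Sums of Squares Theorem for Polynomial Optimization
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}
\begin{center}
\textbf{Abstract} \\
\smallskip
\begin{minipage}[t]{12cm}
We give a short, self-contained proof of the perturbed sums of squares theorem of Muramatsu, Waki and Tun\c{c}el. The original proof rests on a theorem of Lasserre and Netzer, and through it on semidefinite duality and the multidimensional moment problem. The proof given here uses Bernstein polynomials and the fact that a nonnegative polynomial in one variable is a sum of squares. The same argument proves the correlatively sparse version of the theorem and gives an explicit bound on the degree of the perturbation.
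\end{minipage}
\end{center}

\section{Introduction}\label{sec:introduction}

\subsection{Perturbed sums of squares for POP}

A Polynomial Optimization Problem (POP) has the form
\begin{equation}\label{eq:POP}
\mbox{minimize } f(x) \ \mbox{ subject to } \ f_j(x)\ge 0 \ (j=1,\ldots,m),
\end{equation}
with $f,f_1,\ldots,f_m\in\R[x]=\R[x_1,\ldots,x_n]$. Let $K$ be its feasible set, and let $\Sigma\subseteq\R[x]$ be the cone of sums of squares.

Lasserre's SemiDefinite Programming (SDP) relaxation \cite{LAS01} certifies a lower bound $\rho$ for \eqref{eq:POP} by an identity $f-\rho=\sigma_0+\sum_j\sigma_jf_j$ with all $\sigma_j\in\Sigma$. Without an archimedean assumption, such an identity need not exist. Muramatsu, Waki and Tun\c{c}el \cite[Theorem 1]{MWT} showed that it does exist, with explicit $\sigma_1,\ldots,\sigma_m$, after an arbitrarily small perturbation of high degree. Their result is Theorem \ref{th:main} below.

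\subsection{Tools used in the known proofs}

The proof in \cite{MWT} has two steps. A penalty argument from \cite{GNS07} first produces a polynomial that is positive on a box. The second step, which holds the difficulty, is quoted from Lasserre and Netzer \cite[Corollary 3.3]{LN07}: if $g\ge0$ on $[-1,1]^n$ and $\epsilon>0$, then $g+\epsilon(1+\sum_ix_i^{2r})\in\Sigma$ for all large $r$.

Lasserre and Netzer argue in the dual. They prove strong duality for a sequence of SDPs, bound the dual solutions by three lemmas on truncated moments, and pass to a limit by Tychonoff's theorem. They then represent the limit by a measure, using the moment theorem of Berg, Christensen and Ressel \cite{BCR76}.

Their result refines the fact, also from \cite{BCR76}, that sums of squares approximate every polynomial nonnegative on $[-1,1]^n$ in the $\ell_1$-norm of the coefficients. Ghasemi, Marshall and Wagner \cite{GMW} gave another proof of this density, based on Jacobi's representation theorem.

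\subsection{Contribution of this paper}

We prove Theorem \ref{th:main}, including the step quoted from \cite{LN07}, without duality, representing measures or any Positivstellensatz. The only result on sums of squares that we use is the following, which is obtained by pairing the complex roots:
\begin{itemize}
\item[(U)] A polynomial in one variable that is nonnegative on $\R$ is a sum of squares.
\end{itemize}
The idea is that the $\ell_1$-closure of $\Sigma$ is closed under multiplication. By (U) it contains $1\pm x_i$. It therefore contains the Bernstein polynomials of any $g$ that is nonnegative on $[-1,1]^n$, and these converge to $g$. The perturbation then absorbs the error, one monomial at a time.

\medskip

Section \ref{sec:main} contains the theorem and its complete proof. Section \ref{sec:extensions}, which that proof does not need, treats correlative sparsity and the degree bound. Section \ref{sec:conclusion} gives the sources of the ingredients and other related work.

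\section{The perturbed sums of squares theorem}\label{sec:main}

\subsection{Main result}

Fix $b>0$. In \cite{MWT}, $b=\max(1,\|x^\ast\|_\infty)$ for an optimal solution $x^\ast$ of \eqref{eq:POP}, but any $b$ will do. Put
\[
B=[-b,b]^n,\qquad \bar K=B\cap K,\qquad R_j=\max_{x\in B}|f_j(x)|.
\]
We discard any $f_j$ that is the zero polynomial, so that $R_j>0$. For a positive integer $r$, put
\begin{eqnarray*}
\psi_r(x)&=&-\sum_{j=1}^m f_j(x)\left(1-\frac{f_j(x)}{R_j}\right)^{2r},\\
\Theta_r(x)&=&1+\sum_{i=1}^n x_i^{2r},\qquad \Theta_{r,b}(x)\ =\ \Theta_r(x/b).
\end{eqnarray*}

\begin{theorem}[{\cite[Theorem 1]{MWT}}]\label{th:main}
Let $\rho\in\R$ satisfy $f-\rho>0$ on $\bar K$.
\begin{enumerate}
\item There is $\tilde r\in\N$ such that $f-\rho+\psi_r>0$ on $B$ whenever $r\ge\tilde r$.
\item For any such $\tilde r$ and any $\epsilon>0$, there is $\hat r\in\N$ such that
\[
f-\rho+\epsilon\Theta_{r,b}+\psi_{\tilde r}\in\Sigma\qquad\mbox{whenever } r\ge\hat r.
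\]
\end{enumerate}
\end{theorem}

\subsection{Proof of the main result}

For $q=\sum_\alpha q_\alpha x^\alpha$, let $\|q\|=\sum_\alpha|q_\alpha|$. This norm satisfies $\|q_1q_2\|\le\|q_1\|\,\|q_2\|$. Let $\cl$ be the closure of $\Sigma$ in $\R[x]$ for this norm. We need two lemmas, the first of which is the density theorem of \cite{BCR76}.

\begin{lemma}\label{lem:dense}
If $g\in\R[x]$ is nonnegative on $[-1,1]^n$, then $g\in\cl$.
\end{lemma}

\begin{pf}
The cone $\Sigma$ is closed under sums and products. Both operations are continuous, so $\cl$ is closed under them too. For an integer $s\ge1$, the polynomial $1+t+t^{2s}/(2s)$ takes its minimum at $t=-1$, where it is positive. By (U),
\begin{equation}\label{eq:linear}
1\pm x_i+\frac{x_i^{2s}}{2s}\in\Sigma,
\end{equation}
and letting $s\to\infty$ gives $1\pm x_i\in\cl$.

For a sign matrix $y\in\{-1,1\}^{n\times N}$, let $\bar y\in[-1,1]^n$ be the vector of its row averages. Since $g(\bar y)\ge0$, the Bernstein polynomial
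\begin{equation}\label{eq:bernstein}
\BN g(x)=\sum_{y}g(\bar y)\prod_{i=1}^n\prod_{k=1}^N\frac{1+y_{ik}x_i}{2}
\end{equation}
belongs to $\cl$. It remains to check that $\BN g\to g$ as $N\to\infty$.

For $x\in[-1,1]^n$, the sum \eqref{eq:bernstein} is the expectation $\E[g(\bar y)]$, where the $y_{ik}$ are independent random signs with $\E[y_{ik}]=x_i$. For a monomial $w=x_{i_1}\cdots x_{i_\ell}$, with repeated indices allowed, we thus have
\begin{equation}\label{eq:expand}
\BN w=\frac1{N^\ell}\sum_{k_1,\ldots,k_\ell=1}^N\E[y_{i_1k_1}\cdots y_{i_\ell k_\ell}].
\end{equation}
By independence and $y_{ik}^2=1$, each expectation in \eqref{eq:expand} is a monomial in $x$, and it equals $w$ when $k_1,\ldots,k_\ell$ are distinct. The other tuples form a fraction at most $\binom{\ell}{2}/N$ of the total, so $\|\BN w-w\|\le2\binom{\ell}{2}/N$. By linearity, every polynomial $q$ of degree at most $d$ satisfies
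\begin{equation}\label{eq:rate}
\|\BN q-q\|\le\frac{d^2}{N}\,\|q\|.
\end{equation}
In particular, $\BN g\to g$.
\end{pf}

\begin{lemma}\label{lem:absorb}
If $q\in\R[x]$ and $\|q\|\le\epsilon$, then $q+\epsilon\Theta_r\in\Sigma$ for all large $r$.
\end{lemma}

\begin{pf}
We have
\[
q+\epsilon\Theta_r=(\epsilon-\|q\|)\,\Theta_r+\sum_\alpha|q_\alpha|\bigl(\Theta_r+\operatorname{sign}(q_\alpha)\,x^\alpha\bigr).
\]
So it suffices to show, for each monomial $w$, that $\Theta_r\pm w\in\Sigma$ for all large $r$. We use induction on the number of distinct variables in $w$.

If $w=x_i^a$ with $a\ge0$, take $2r\ge a$. Then $|t|^a\le1+t^{2r}$ on $\R$, so $1+x_i^{2r}\pm w\in\Sigma$ by (U). The other terms of $\Theta_r$ are squares.

Otherwise $w=uv$, where each of the monomials $u$ and $v$ involves fewer variables than $w$. The induction hypothesis applies to $u^2$ and $v^2$, and
\[
2(\Theta_r\pm w)=(u\pm v)^2+(\Theta_r-u^2)+(\Theta_r-v^2).
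\]
\end{pf}

\begin{pf*}{Theorem \ref{th:main}}
i. Fix $x\in B$ and let $r$ grow. The $j$th term $-f_j(x)(1-f_j(x)/R_j)^{2r}$ of $\psi_r(x)$ is nondecreasing. It tends to $0$ if $0\le f_j(x)\le R_j$, and to $+\infty$ if $f_j(x)<0$. Hence $f-\rho+\psi_r$ is nondecreasing in $r$ on $B$, with limit $f-\rho>0$ on $\bar K$ and $+\infty$ on $B\setminus K$. The sets $\{x\in B: f(x)-\rho+\psi_r(x)>0\}$ therefore form an increasing open cover of the compact set $B$, so they equal $B$ from some $\tilde r$ on.

ii. The polynomial $g(x)=(f-\rho+\psi_{\tilde r})(bx)$ is positive on $[-1,1]^n$. By Lemma \ref{lem:dense}, $g=\sigma+q$ with $\sigma\in\Sigma$ and $\|q\|\le\epsilon$. By Lemma \ref{lem:absorb},
\[
g+\epsilon\Theta_r=\sigma+(q+\epsilon\Theta_r)\in\Sigma
\]
for all large $r$. Replacing $x$ by $x/b$ gives the claim.
\end{pf*}

\section{Extensions}\label{sec:extensions}

Formula \eqref{eq:bernstein} has two further uses.

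\subsection{Extension to POP with correlative sparsity}

In \cite{MWT}, Theorem \ref{th:main} is deduced from a sparse version, which we now prove as well. Let $C_1,\ldots,C_p\subseteq\{1,\ldots,n\}$ be nonempty sets with the running intersection property:\footnote{This is the standard condition, as in \cite{GNS07}. The definition printed in \cite{MWT} omits the restriction $h'<h$, which the lemma quoted there from \cite{GNS07} requires.}
\begin{equation}\label{eq:RIP}
\mbox{for each } h\ge2 \mbox{ there is } h'<h \mbox{ with } C_h\cap(C_1\cup\cdots\cup C_{h-1})\subseteq C_{h'}.
\end{equation}
Write $x_{C_h}=(x_i)_{i\in C_h}$, and let $\Sigma[x_{C_h}]$ be the cone of sums of squares in $\R[x_{C_h}]$. Put $J_h=\{j: f_j\in\R[x_{C_h}]\}$ and
\[
\psi_{r,h}=-\sum_{j\in J_h}f_j\left(1-\frac{f_j}{R_j}\right)^{2r},\qquad
\Theta_{r,h,b}=1+\sum_{i\in C_h}\left(\frac{x_i}{b}\right)^{2r}.
\]

\begin{theorem}[{\cite[Theorem 5]{MWT}}]\label{th:sparse}
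Assume that \eqref{eq:RIP} holds, that $f\in\sum_h\R[x_{C_h}]$, and that every $j$ lies in some $J_h$. Let $f-\rho>0$ on $\bar K$. Then there is $\tilde r$ such that $f-\rho+\sum_h\psi_{r,h}>0$ on $B$ whenever $r\ge\tilde r$. For any $\epsilon>0$ and all large $r$,
\[
f-\rho+\epsilon\sum_{h=1}^p\Theta_{r,h,b}+\sum_{h=1}^p\psi_{\tilde r,h}\in\Sigma[x_{C_1}]+\cdots+\Sigma[x_{C_p}].
\]
\end{theorem}

\begin{pf}
The first claim is part i of Theorem \ref{th:main}, with $f_j$ listed once for each $J_h$ that contains $j$. Put $g(x)=(f-\rho+\sum_h\psi_{\tilde r,h})(bx)$. Then $g\ge0$ on $[-1,1]^n$, and $g=\sum_hg_h$ with $g_h\in\R[x_{C_h}]$.

We first show that $g=\sum_h\phi_h$ on $[-1,1]^n$, where $\phi_h$ is a nonnegative function of $x_{C_h}$, not necessarily a polynomial. We prove this for arbitrary bounded functions $g_h$ of $x_{C_h}$ with nonnegative sum, by induction on $p$. The case $p=1$ is trivial. For $p\ge2$, let $\mu$ be the infimum of $g_p$ over the coordinates $x_i\in[-1,1]$ with $i\notin C_1\cup\cdots\cup C_{p-1}$, and put $\phi_p=g_p-\mu\ge0$. The remainder $g_1+\cdots+g_{p-1}+\mu$ is the infimum of $g$ over the same coordinates, so it is nonnegative. By \eqref{eq:RIP}, $\mu$ is a function of $x_{C_{h'}}$ for some $h'<p$. Add $\mu$ to $g_{h'}$ and apply the induction hypothesis.

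Formula \eqref{eq:bernstein} defines a polynomial for any function on $[-1,1]^n$. By linearity,
\[
g=\sum_{h=1}^p\bigl(\BN\phi_h+(g_h-\BN g_h)\bigr).
\]
For a function of $x_{C_h}$, the rows $i\notin C_h$ of $y$ sum out of \eqref{eq:bernstein}, leaving the same formula in the variables $x_{C_h}$ alone. Hence $\BN g_h\in\R[x_{C_h}]$, and $\BN\phi_h$ lies in the closure of $\Sigma[x_{C_h}]$, as in Lemma \ref{lem:dense}. By \eqref{eq:rate}, we can choose $N$ with $\|g_h-\BN g_h\|\le\epsilon/2$ for all $h$. The $h$th summand is then $\sigma_h+q_h$, with $\sigma_h\in\Sigma[x_{C_h}]$, $q_h\in\R[x_{C_h}]$ and $\|q_h\|\le\epsilon$. Apply Lemma \ref{lem:absorb} to each $q_h$ in the variables $x_{C_h}$, and replace $x$ by $x/b$.
\end{pf}

\subsection{An explicit degree bound}

Inserting \eqref{eq:linear} into \eqref{eq:bernstein} gives the approximating sum of squares in closed form. For $g(x)=(f-\rho+\psi_{\tilde r})(bx)$, the next result provides a value of $\hat r$ in Theorem \ref{th:main}.

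\begin{proposition}\label{prop:bound}
Let $g\in\R[x]$ have degree $d\ge1$ and be nonnegative on $[-1,1]^n$. Let $\epsilon>0$ and $\kappa=\lceil\|g\|/\epsilon\rceil$. Then $g+\epsilon\Theta_r\in\Sigma$ whenever $r\ge16\,n^2d^4\kappa^3$.
\end{proposition}

\begin{pf}
Take $N=2d^2\kappa$, $s=2nN\kappa$ and $\delta=1/(2s)$. By \eqref{eq:linear},
\[
\sigma=\sum_{y}g(\bar y)\prod_{i=1}^n\prod_{k=1}^N\frac{1+y_{ik}x_i+\delta x_i^{2s}}{2}\in\Sigma.
\]
To compare $\sigma$ with $\BN g$, expand each monomial of $g(\bar y)$ as in \eqref{eq:expand} and sum over one sign at a time. The sum $\frac12\sum_{\eta=\pm1}\eta^a(1+\eta x_i+\delta x_i^{2s})$ equals $x_i$ for odd $a$ and $1+\delta x_i^{2s}$ for even $a$. So the terms $\delta x_i^{2s}$ have the effect of multiplying each monomial on the right of \eqref{eq:expand} by at most $nN$ factors of the form $1+\delta x_i^{2s}$. Since $nN\delta=1/(4\kappa)$,
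\[
\|\sigma-\BN g\|\le\bigl((1+\delta)^{nN}-1\bigr)\|g\|\le\bigl(e^{1/(4\kappa)}-1\bigr)\|g\|\le\frac{\|g\|}{2\kappa}\le\frac\epsilon2.
\]
Also $\|\BN g-g\|\le\epsilon/2$ by \eqref{eq:rate}. Thus $q=g-\sigma$ satisfies $\|q\|\le\epsilon$, and its degree in each variable is at most $D=2sN=16nd^4\kappa^3$.

In the proof of Lemma \ref{lem:absorb}, divide the variables of $w$ as evenly as possible between $u$ and $v$. The recursion then ends after at most $\lceil\log_2n\rceil$ squarings, at powers $x_i^a$ with $a\le2nD$. Hence every $r\ge nD$ is large enough.
\end{pf}

\section{Concluding Remarks}\label{sec:conclusion}

The ingredients of the proof come from earlier work. The argument for part i of Theorem \ref{th:main} is that of \cite{GNS07,MWT}, and penalties of this form appear in Schweighofer \cite{SCH05}. The polynomials \eqref{eq:bernstein} and their probabilistic reading are due to Bernstein \cite{BER12}. They are the classical tool for the Hausdorff moment problem \cite{HS33}, and de Klerk and Laurent \cite{dKL10} used them to construct positivity certificates on the cube in which the box constraints appear as factors. Inclusion \eqref{eq:linear} is a variant of Reznick's example $1-t^2+\epsilon t^{2r}$ in \cite[Example 3.4]{LN07}. Lemma \ref{lem:absorb} is a primal form of the moment bounds in \cite[Lemmas 4.1--4.3]{LN07}; see also \cite{LAS10}. It can also be derived from Hurwitz's sums of squares proof of the arithmetic-geometric mean inequality \cite{HUR}. Its proof is short here because $r$ may be much larger than $\deg q$.

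What we have not found in the literature is the passage from \eqref{eq:linear}, through products, to the whole density theorem. This passage is what removes duality and moment theory from the proof. In the sparse case, Bernstein polynomials also replace the separate polynomial approximation step in \cite[Lemma 3]{GNS07}.

There is recent work on effective approximation by sums of squares. Klep, Magron and Sch\"otz \cite{KMS26} bound the degree of a different perturbation, for polynomials nonnegative on all of $\R^n$. Gribling, de Klerk and Vera \cite{GdKV26} use squared kernels on the cube to obtain an error $O(\log^3r/r^2)$ in degree $r$. Their error is measured by the $\ell_1$-norm of the Chebyshev coefficients, which is weaker than the monomial norm required in Lemma \ref{lem:absorb}, and they remark that no rate was known for the monomial norm. Proposition \ref{prop:bound} gives the rate $O(r^{-1/3})$ for that norm. We have not tried to optimize the exponent.

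\end{document}
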